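# A short proof of the uniqueness conditions for sparse least squares Hessian and Jacobian approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fletcher, Grothey and Leyffer estimate a sparse Hessian by a least squares fit to the quasi–Newton equations $\mathbf{B}\Delta=\Gamma$. Their main result is that the resulting linear system is positive definite if, in some ordering, each column of the lower triangular sparsity pattern selects linearly independent rows of $\Delta$. The converse holds when the diagonal is non–sparse and the ordering causes no fill–in.

We prove both statements in full, each in a few lines. Sufficiency is read off from a single column of a matrix, and necessity from a single outer product. The induction, the choice of a nonzero pivot and the matrix completion in the original proofs are not needed. The same two steps give the criterion for a sparse Jacobian.

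**Keywords:** Sparse Hessian, sparse Jacobian, Procrustes problem, fill–in, outer product

## 1 Introduction

Consider a smooth function $f:\mathbb{R}^n\to\mathbb{R}$ whose Hessian is known to vanish on a symmetric set $\mathcal{S}$ of index pairs. Let the columns of $\Delta\in\mathbb{R}^{n\times m}$ be steps taken by an optimization method, and let those of $\Gamma\in\mathbb{R}^{n\times m}$ be the corresponding changes in $\nabla f$. Fletcher, Grothey and Leyffer [3] approximate the Hessian by a solution of the constrained Procrustes problem

$$\underset{\mathbf{B}\in\Omega}{\text{minimize}}\ \|\mathbf{B}\Delta-\Gamma\|_F^2, \tag{1}$$

where $\Omega$ is the space of real symmetric $n\times n$ matrices that vanish on $\mathcal{S}$.

Write $\mathcal{S}^\perp$ for the complement of $\mathcal{S}$ and $\Delta_1^T,\dots,\Delta_n^T$ for the rows of $\Delta$. The free positions on or below the diagonal in column $j$ form the set

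$$\mathcal{T}_j^\perp:=\{i\ge j:\ (i,j)\in\mathcal{S}^\perp\}.$$

The main result of [3], given there as Theorems 1 and 2, relates uniqueness in (1) to linear independence of the rows of $\Delta$ indexed by each $\mathcal{T}_j^\perp$. Independence is always sufficient. It is necessary if the diagonal is non–sparse and there is no fill–in. The aim of this paper is a simpler proof of that result.

Both tools used below have appeared before. Symmetry allows a sparse matrix to be determined one column after another. This observation underlies the substitution methods of Powell and Toint [7] and the induction in [3]. Related recovery schemes are given by Fowkes, Gould and Scott [5] and, for Gaussian directions, by Musco and Ramesh [6, Lemma 8].

Outer products supported on a dense principal submatrix are standard in the theory of sparse semi–definite matrices (e.g. Agler, Helton, McCullough and Rodman [1]). Alfakih [2, Lemma 2.4] uses sums of them to construct stress matrices. Closest to the present use is the proof of Proposition 2.3 of Sekiguchi and Tanigawa [10], on matrix completion, which contains the same outer product step. They also describe a related characterization of chordal graphs by constraint nondegeneracy, due to Qi [8]. The contribution here is to show that this step can replace the whole construction in [3], and that one column suffices for the other direction.

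Section 2 contains the proofs for a Hessian and shows that the assumption used for necessity is sharp. Section 3 treats a Jacobian, and Section 4 compares the proofs with earlier ones. Theorems are numbered as in [3]. No result from the literature is used in proving them.

## 2 Sparse Hessian approximations

In this section positive definiteness and linear independence are first expressed in the same form. The two theorems then follow by passing from a matrix to a vector and back. No assumption is made on $m$ or on the rank of $\Delta$.

### 2.1 Key idea

Identify a matrix $\mathbf{V}$ with the vector $\mathbf{v}=\mathrm{vec}(\mathbf{V})$ of its stacked columns. The theorems of [3] concern

$$\mathbf{K}=(\Delta\Delta^T\otimes\mathbf{I})+(\mathbf{I}\otimes\Delta\Delta^T),$$

which is the matrix of the map $\mathbf{V}\mapsto\mathbf{V}\Delta\Delta^T+\Delta\Delta^T\mathbf{V}$. It is called *positive definite on* $\Omega$ if $\mathbf{v}^T\mathbf{K}\mathbf{v}>0$ for all nonzero $\mathbf{V}\in\Omega$. Equivalently, the reduced matrix $\mathbf{P}^T\mathbf{K}\mathbf{P}$ of [3] is positive definite, where the columns of $\mathbf{P}$ are a basis of $\Omega$.

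For symmetric $\mathbf{V}$,

$$\mathbf{v}^T\mathbf{K}\mathbf{v}=\mathrm{trace}\left(\mathbf{V}^2\Delta\Delta^T+\mathbf{V}\Delta\Delta^T\mathbf{V}\right)=2\,\|\Delta^T\mathbf{V}\|_F^2. \tag{2}$$

Say that $\mathbf{u}\in\mathbb{R}^n$ is *supported in* an index set if its entries outside that set are zero. From (2) and from $\Delta^T\mathbf{u}=\sum_i u_i\Delta_i$ we obtain two parallel statements.

* $\mathbf{K}$ is positive definite on $\Omega$ if and only if $\Delta^T\mathbf{V}\ne\mathbf{0}$ for every nonzero $\mathbf{V}\in\Omega$.
* The rows indexed by $\mathcal{T}_j^\perp$ are linearly independent if and only if $\Delta^T\mathbf{u}\ne\mathbf{0}$ for every nonzero $\mathbf{u}$ supported in $\mathcal{T}_j^\perp$.

The idea is to pass from $\mathbf{V}$ to its first nonzero column, and from $\mathbf{u}$ to $\mathbf{u}\mathbf{u}^T$.

The first statement also describes uniqueness in (1). The solutions are those $\mathbf{B}\in\Omega$ for which $\mathbf{B}\Delta$ is the orthogonal projection of $\Gamma$ onto $\{\mathbf{V}\Delta:\mathbf{V}\in\Omega\}$. There is therefore exactly one solution if and only if $\mathbf{V}\mapsto\mathbf{V}\Delta=(\Delta^T\mathbf{V})^T$ is injective on $\Omega$. This reduction is the usual one for normal equations. The same quadratic form arises in the score matching equations of Forbes and Lauritzen [4].

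### 2.2 Conditions for a unique B

Reordering the variables replaces $\Delta$ by $\mathbf{Q}\Delta$ and $\mathbf{V}$ by $\mathbf{Q}\mathbf{V}\mathbf{Q}^T$ for a permutation matrix $\mathbf{Q}$, and leaves (2) unchanged. In each theorem the variables are therefore numbered in the stated ordering, and the sets $\mathcal{T}_j^\perp$ refer to that numbering.

**Theorem 1** *Suppose that, in some ordering of the variables, the rows $\Delta_i^T,\ i\in\mathcal{T}_j^\perp$, are linearly independent for every $j$. Then $\mathbf{K}$ is positive definite on $\Omega$.*

**Proof:**
Let $\mathbf{V}\in\Omega$ be nonzero and let $\mathbf{u}$ be its first nonzero column, say column $j$. For $i<j$ symmetry gives $u_i=\mathbf{V}_{ji}=0$, so $\mathbf{u}$ is supported in $\mathcal{T}_j^\perp$. Hence $\Delta^T\mathbf{u}\ne\mathbf{0}$, and this vector is a column of $\Delta^T\mathbf{V}$. □

As in [3], any of the diagonal entries may be sparse in Theorem 1.

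For the converse, fill–in has its usual structural meaning, as in [3] and Rose [9]. Step $j$ of an $LDL^T$ factorization updates the positions $(i,l)$ with $i,l\in\mathcal{T}_j^\perp\setminus\{j\}$, and *no fill–in* means that these positions already lie in $\mathcal{S}^\perp$. The positions $(i,j)$ and $(j,i)$ with $i\in\mathcal{T}_j^\perp$ lie there by definition. Thus a non–sparse diagonal and the absence of fill–in give

$$\mathcal{T}_j^\perp\times\mathcal{T}_j^\perp\subset\mathcal{S}^\perp,\qquad j=1,\dots,n. \tag{3}$$

**Theorem 2** *Suppose that the diagonal is non–sparse and that the variables are ordered so that the $LDL^T$ factorization causes no fill–in. If $\mathbf{K}$ is positive definite on $\Omega$, then the rows $\Delta_i^T,\ i\in\mathcal{T}_j^\perp$, are linearly independent for every $j$.*

**Proof:**
Let $\mathbf{u}\ne\mathbf{0}$ be supported in $\mathcal{T}_j^\perp$. By (3), $\mathbf{u}\mathbf{u}^T$ is a nonzero member of $\Omega$. Hence $\Delta^T\mathbf{u}\mathbf{u}^T\ne\mathbf{0}$, and so $\Delta^T\mathbf{u}\ne\mathbf{0}$. □

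This completes the proof of the main result. The remainder of the section records some by–products.

The proof of Theorem 2 involves only one dense block, and it applies to vectors $\mathbf{u}$ that are not exact dependencies. Take any sparsity pattern and any index set $\mathcal{C}$ with $\mathcal{C}\times\mathcal{C}\subset\mathcal{S}^\perp$. Substituting $\mathbf{V}=\mathbf{u}\mathbf{u}^T$ into (2) gives

$$\min_{\mathbf{0}\ne\mathbf{V}\in\Omega}\frac{\mathbf{v}^T\mathbf{K}\mathbf{v}}{\mathbf{v}^T\mathbf{v}}\ \le\ 2\,\frac{\|\Delta^T\mathbf{u}\|_2^2}{\|\mathbf{u}\|_2^2} \tag{4}$$

for every nonzero $\mathbf{u}$ supported in $\mathcal{C}$. Nearly dependent rows on a dense block therefore make $\mathbf{K}$ nearly singular on $\Omega$.

**Example: Tridiagonal Hessian**
Let $n=3$ with a tridiagonal pattern, and take

$$\Delta=\begin{bmatrix}1&0\\ t&1\\ 1&1\end{bmatrix},\qquad \mathbf{u}=\begin{pmatrix}0\\1\\-1\end{pmatrix},\qquad \mathbf{u}\mathbf{u}^T=\begin{bmatrix}0&0&0\\0&1&-1\\0&-1&1\end{bmatrix}.$$

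The cases $t=2$ and $t=1$ are those considered in [3]. For $t\neq1$ each of the index sets $\{1,2\}$, $\{2,3\}$ and $\{3\}$ selects independent rows, so (1) has a unique solution by Theorem 1. For $t=1$ we have $\Delta^T\mathbf{u}=\mathbf{0}$, and any multiple of $\mathbf{u}\mathbf{u}^T$ can be added to a solution. For every $t$ the minimum in (4) is at most $(t-1)^2$.

### 2.3 Sharpness of the fill–in assumption

The only property of the pattern used in Theorem 2 is (3). If the theorem is to hold for all $m$ and $\Delta$, then nothing weaker will do.

**Proposition** *Fix a pattern and an ordering for which (3) fails at some $j$. Then there is a matrix $\Delta$ with $m=n-1$ such that $\mathbf{K}$ is positive definite on $\Omega$ but the rows indexed by $\mathcal{T}_j^\perp$ are linearly dependent.*

**Proof:**
Choose $i,l\in\mathcal{T}_j^\perp$, possibly equal, with $(i,l)\in\mathcal{S}$. Put $\mathbf{u}=\mathbf{e}_i+\mathbf{e}_l$, where $\mathbf{e}_i$ is the $i$–th unit vector. Let the columns of $\Delta$ be a basis of the orthogonal complement of $\mathbf{u}$. Then $\Delta^T\mathbf{u}=\mathbf{0}$ gives the required dependence.

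If $\mathbf{V}\in\Omega$ and $\Delta^T\mathbf{V}=\mathbf{0}$, then every column of $\mathbf{V}$ is a multiple of $\mathbf{u}$. By symmetry $\mathbf{V}=\alpha\mathbf{u}\mathbf{u}^T$ for some scalar $\alpha$. Since $\mathbf{V}_{il}=0$ and $u_iu_l\ne0$, it follows that $\mathbf{V}=\mathbf{0}$. □

## 3 Sparse Jacobian approximations

For a Jacobian neither $\mathcal{S}$ nor $\mathbf{B}$ need be symmetric. Let $\widehat\Omega$ be the space of all real $n\times n$ matrices that vanish on $\mathcal{S}$, and put $\mathcal{S}_i^\perp:=\{j:(i,j)\in\mathcal{S}^\perp\}$. The place of $\mathbf{K}$ is taken by $\widehat{\mathbf{K}}=\Delta\Delta^T\otimes\mathbf{I}$, the matrix of $\mathbf{V}\mapsto\mathbf{V}\Delta\Delta^T$, and (2) becomes

$$\mathbf{v}^T\widehat{\mathbf{K}}\mathbf{v}=\mathrm{trace}\left(\mathbf{V}^T\mathbf{V}\Delta\Delta^T\right)=\|\mathbf{V}\Delta\|_F^2. \tag{5}$$

**Theorem 3** *For $\widehat{\mathbf{K}}$ to be positive definite on $\widehat\Omega$ it is necessary and sufficient that the rows $\Delta_j^T,\ j\in\mathcal{S}_i^\perp$, be linearly independent for every $i$.*

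**Proof:**
A nonzero $\mathbf{V}\in\widehat\Omega$ has a nonzero row $\mathbf{u}^T$, which is supported in some $\mathcal{S}_i^\perp$. Independence gives $\mathbf{u}^T\Delta\ne\mathbf{0}$, so (5) is positive.

Conversely, if $\mathbf{u}\ne\mathbf{0}$ is supported in $\mathcal{S}_i^\perp$, then $\mathbf{e}_i\mathbf{u}^T$ is a nonzero member of $\widehat\Omega$. Positivity of (5) gives $\mathbf{u}^T\Delta\ne\mathbf{0}$. □

## 4 Comparison and conclusions

The larger saving is in Theorem 2. The proof in [3] starts from a dependency $\mathbf{u}$ and builds a matrix that has $\mathbf{u}$ itself as a column. This takes four steps.

1. The last index $j_0$ at which independence fails is selected.
2. The pivot $u_{j_0}$ is shown to be nonzero. This relies on a further consequence of the fill–in assumption, namely that $\mathcal{T}_{j_0}^\perp\setminus\{j_0\}$, if nonempty, lies within a later set $\mathcal{T}_j^\perp$.
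3. The matrix is defined in three pieces, the last by division by the pivot.
4. The columns before, at and after $j_0$ are checked separately.

The matrix so obtained equals $\mathbf{u}\mathbf{u}^T/u_{j_0}$. Its scale is irrelevant, and once the denominator is dropped all four steps disappear. Any $j$ and any nonzero $\mathbf{u}$ supported in $\mathcal{T}_j^\perp$ can then be used, which is also why the bound (4) follows at no extra cost.

For Theorem 1 the saving is more modest, since the use of symmetry is the same as in [3]. One column is examined in place of an induction over all of them. Identity (2) replaces the discussion of the block structure of the two Kronecker products in both theorems. It also removes an appeal to full column rank of $\Delta$, which is made in the original proof of Theorem 1 but is not among its hypotheses.

The related arguments in [2], [6] and [10] are directed at different statements. Alfakih keeps the unit pivots and obtains them from a general position assumption. Musco and Ramesh recover a matrix iteratively from random directions. Sekiguchi and Tanigawa use the outer product within a Zariski density argument, and reach chordal graphs through a clique–sum formula. The result of Qi [8] is cited from the account in [10], and its proof has not been compared with the one given here.

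In conclusion, the main result of [3] follows, under exactly its original hypotheses, from one norm identity, one column and one outer product.

## References

[1] J. Agler, J.W. Helton, S. McCullough and L. Rodman, *Positive semidefinite matrices with a given sparsity pattern*, Linear Algebra and its Applications, 107:101–149, 1988.

[2] A.Y. Alfakih, *On stress matrices of chordal bar frameworks in general position*, arXiv:1205.3990, 2012.

[3] R. Fletcher, A. Grothey and S. Leyffer, *Computing sparse Hessian and Jacobian approximations with optimal hereditary properties*, University of Dundee, September 1995. Published in *Large–Scale Optimization with Applications*, Springer, New York, 1997. Citations are to the 1995 version.

[4] P.G.M. Forbes and S. Lauritzen, *Linear estimating equations for exponential families with application to Gaussian linear concentration models*, Linear Algebra and its Applications, 473:261–283, 2015.

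[5] J.M. Fowkes, N.I.M. Gould and J.A. Scott, *Approximating large–scale Hessian matrices using secant equations*, ACM Transactions on Mathematical Software, 51(2), Article 9, 2025.

[6] C. Musco and I. Ramesh, *Nearly instance optimal sparse matrix approximation from matrix–vector products*, arXiv:2606.12179, 2026.

[7] M.J.D. Powell and Ph.L. Toint, *On the estimation of sparse Hessian matrices*, SIAM Journal on Numerical Analysis, 16(6):1060–1074, 1979.

[8] H. Qi, *Positive semidefinite matrix completions on chordal graphs and constraint nondegeneracy in semidefinite programming*, Linear Algebra and its Applications, 430:1151–1164, 2009.

[9] D.J. Rose, *Triangulated graphs and the elimination process*, Journal of Mathematical Analysis and Applications, 32:597–609, 1970.

[10] Y. Sekiguchi and S. Tanigawa, *Matrix completion discriminants*, arXiv:2610.21341, 2026.
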